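# Matching Sample Bounds for Thin Hankel Matrix Completion with Prior Information and Separated Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many samples a prior can save in Hankel matrix completion by correlation maximization when the pencil is thin. The signal is a sum of $r$ sinusoids on a grid of $n=N^d$ points. The pencil has side $L\ge 32d$, the frequencies are separated by $16d/L$, and $c_s=(N/L)^d$. For a prior of relative error $\varepsilon\in(0,1]$, put

$$
\psi_d(\varepsilon)=\begin{cases}\varepsilon,&d=1,\\ \varepsilon^2\log(e/\varepsilon),&d=2,\\ \varepsilon^2,&d\ge3.\end{cases}
$$

For every $N\ge2L$, the program needs order $c_sr\,\psi_d(\varepsilon)$ samples in the worst case. This holds for every sampling set and every way of building the linear term from the reference signal. Conversely, this many random samples suffice, with no further logarithmic factor. The converse assumes that the prior matrix has $\mu$-incoherent rows, that its normal component has norm at most $1/2$, and that $N$ exceeds a fixed power of $\mu L/\varepsilon$. The constants in both bounds depend only on $d$. Separation cannot be dropped: for $d=1$, fixed $r<L$ and large $N$, clustered frequencies can force a sampling rate of order $\varepsilon^{1/r}$.

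## I. Introduction

The goal of spectrally sparse signal recovery is to reconstruct a sum of a few sinusoids from some of its entries. Write $e(t)=\exp(2\pi\mathrm it)$ and $[N]=\{0,\dots,N-1\}$. We consider

$$
x_k=\sum_{l=1}^r w_l\,e(f_l\cdot k),\qquad k\in\Lambda=[N]^d,
$$

with distinct frequencies $f_l\in\mathbb T^d$ and nonzero amplitudes $w_l$. Only the entries in a set $\Omega\subset\Lambda$ are observed.

Given a pencil parameter $L\le N/2$, let $W=[L]^d$ and $I=[N-L+1]^d$. The multi-level Hankel matrix of a signal $z$ is

$$
\mathcal H(z)=(z_{i+j})_{i\in I,\ j\in W}.
$$

Its rows are the patches of $z$. Put $n=N^d$, $n_1=|I|$, $K=L^d$ and $c_s=n/K$. The pencil is *thin* when $L\ll N$, which is the case whenever a small filter is applied to a large array.

The matrix $\mathcal H(x)$ has rank at most $r$, so one may try to complete it by nuclear norm minimization [2], [3]. When a reference signal $\phi$ resembling $x$ is available, Zhang, Liu and Cui [1] proposed the program

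$$
\min_z\ \|\mathcal H(z)\|_*-\operatorname{Re}\langle G,\mathcal H(z)\rangle\quad\text{s.t.}\quad z_k=x_k\ \ (k\in\Omega). \tag{1}
$$

Here $G=2\lambda\mathcal F(\mathcal H(\phi))$, and the user designs the weight $\lambda$ and the operator $\mathcal F$. For every $d$, the guarantee in [1, Theorems 1 and 2] asks for at least order $c_sr\log^3n$ samples. A good prior thus saves one logarithm over the known bound for $G=0$.

In this paper, we ask how large the saving can really be. Let $\varepsilon$ be the relative distance from $G$ to the sign matrix of $\mathcal H(x)$. For separated frequencies, a sufficiently thin pencil and the priors admitted in Theorem 2, the worst-case sample complexity of (1) is

$$
m\asymp c_s\,r\,\psi_d(\varepsilon).
$$

Every power of $\log n$ can therefore be removed in this regime, and the prior reduces the factor $c_s$ itself. The size of the reduction depends on the dimension. It is linear in $\varepsilon$ for time series, quadratic up to a logarithm for images, and quadratic for volumes. No choice of $\lambda$, $\mathcal F$ or sampling set improves these orders.

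### A. Related Literature

Chen and Chi [2] and Ye et al. [3] proved that $O(\mu c_sr\log^4n)$ random samples suffice when $G=0$, where $\mu$ is an incoherence parameter. Correlation maximization was analyzed for sub-Gaussian measurements in [4] and for unstructured matrix completion in [5]. The closest work to ours is [1]. At a fixed pencil, the Hankel bounds of [1]–[3] exceed $n$ once $N$ is large. Optimal rates for unstructured completion without a prior were obtained recently [6], [7]. They contain a logarithm of the matrix size and do not cover the sampling of skew-diagonals. We know of no earlier matching bounds for (1) with a thin pencil.

The three regimes $d=1$, $d=2$ and $d\ge3$ are classical in potential theory. They appear in Montroll's trapping times for lattice walks [8] and in the study of domains with many small holes [9], [10]. A related capacity effect limits Laplacian learning at low label rates [11]. Our lower bound adapts the multiscale cutoff from that theory. The new ingredient is an average of local projections, which interpolates exactly on an arbitrary set with constants independent of $r$ and $L$.

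The upper bound uses Gross's golfing scheme [12], with unequal batches as in [13]. We run it on shrinking frequency bands instead of a fixed tangent space. Lemma 1 is the standard Beurling–Selberg argument [14], [15]. The cell decomposition in Lemma 3 follows the idea of Birman and Solomyak [16]. The function $\sigma$ in the proof of Lemma 4 is the MUSIC null spectrum, studied for example in [17].

### B. Paper Organization

Section II fixes notation and two basic tools. Section III states the matching bounds. Section IV treats clustered frequencies, and Section V concludes. The main proofs are in the appendices.

## II. Preliminaries

Unless stated otherwise, $c,C>0$ depend only on $d$ and may change from line to line. For $f\in\mathbb T^d$, $|f|$ is the sup-norm distance to $0$. We use $\langle X,Y\rangle=\operatorname{tr}(Y^HX)$ and the Fourier convention $g_k=\int_{\mathbb T^d}\hat g(f)e(f\cdot k)\,df$. For $g\in\ell^2(\mathbb Z^d)$, let $\mathcal H_\infty(g)=(g_{i+j})_{i\in\mathbb Z^d,\,j\in W}$.

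Except in Theorem 3, we assume the separation condition

$$
L\ge32d,\qquad |f_l-f_{l'}|\ge16d/L\quad(l\ne l'). \tag{2}
$$

**Lemma 1.** *Let $L\ge32d$, and let $\xi_1,\xi_2,\ldots\in\mathbb T^d$ be pairwise at distance at least $8d/L$. If $D\subset\mathbb Z^d$ is a box with at least $L/2$ points on each side, then for every vector $a$,*

$$
\tfrac12|D|\,\|a\|_2^2\le\sum_{k\in D}\Big|\sum_la_le(\xi_l\cdot k)\Big|^2\le2|D|\,\|a\|_2^2 .
$$

The proof is in Appendix D.

Let $v_k=(e(f_l\cdot k))_{l\le r}$, so that $x_k=v_k^Tw$. Let $A$ and $B$ have rows $v_i^T$ $(i\in I)$ and $v_j^T$ $(j\in W)$, respectively. Then

$$
\mathcal H(x)=A\operatorname{diag}(w)B^T=U\Sigma V^H,
$$

where the last expression is the compact SVD. Put $E=UV^H$ and $Q=\mathrm{Id}-VV^H$. The matrix $Q$ projects onto $\ker B^T$, the space of annihilating filters. The norm of row $i$ of $\mathcal H(h)Q$ equals the distance from the patch $(h_{i+j})_j$ to the range of $B$.

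The tangent space $\mathcal T$ is defined by $\mathcal P_{\mathcal T^\perp}Y=(\mathrm{Id}-UU^H)YQ$. Under (2), Lemma 1 shows that each row of $U$ has squared norm at most $2r/n_1$.

The subdifferential of the nuclear norm at $\mathcal H(x)$ is $\{E+Y:Y\in\mathcal T^\perp,\ \|Y\|\le1\}$ [18]. Hence the derivative of the objective of (1) at $x$ in the direction $h$ is

$$
\operatorname{Re}\langle E-G,\mathcal H(h)\rangle+\|\mathcal P_{\mathcal T^\perp}\mathcal H(h)\|_* . \tag{3}
$$

If $x$ is a minimizer, then (3) is nonnegative for all $h$ vanishing on $\Omega$. If (3) is positive for all such $h\neq0$, then $x$ is the unique minimizer. Define the *tolerance*

$$
\tau(x,\Omega)=\inf\left\{\frac{\|\mathcal H(h)Q\|_*}{|\langle E,\mathcal H(h)\rangle|}\ :\ h|_\Omega=0,\ \langle E,\mathcal H(h)\rangle\ne0\right\}.
$$

**Lemma 2.** *Suppose that $\tau(x,\Omega)<\varepsilon/2$.*

1. *If $G=\beta E$ with $\beta\in\mathbb C$ and $|1-\beta|\ge\varepsilon/2$, then $x$ is not a minimizer of (1).*
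2. *If $|\gamma|=1$ and $|1-\gamma|\ge\varepsilon$, then no single matrix $G$ makes both $x$ and $\gamma x$ minimizers of (1), each for its own data.*

*Proof.* Take $h$ whose ratio is below $\varepsilon/2$. We may multiply $h$ by any unimodular scalar. For the first claim, a suitable scalar makes (3) at most

$$
-|1-\beta||\langle E,\mathcal H(h)\rangle|+\|\mathcal H(h)Q\|_*<0.
$$

For the second, $\gamma x$ has sign matrix $\gamma E$ and the same tangent space. Add (3) for the pair $(x,h)$ to (3) for the pair $(\gamma x,-h)$. The matrix $G$ cancels, and a suitable scalar makes the sum at most

$$
-|1-\gamma||\langle E,\mathcal H(h)\rangle|+2\|\mathcal H(h)Q\|_*<0.\qquad∎
$$

Finally, for a sample size $m$ we define

$$
\kappa=\frac m{c_sr}=\frac{mK}{rn},\qquad
\mathcal R(\kappa)=\begin{cases}1+1/\kappa,&d=1,\\ \log(e+1/\kappa),&d=2,\\ 1,&d\ge3.\end{cases}
$$

For $0<\varepsilon\le1$ we have $\varepsilon^2\le\psi_d(\varepsilon)\le\varepsilon$, which gives $\psi_d(\varepsilon)/\mathcal R(\psi_d(\varepsilon))\asymp\varepsilon^2$. Since $\mathcal R$ is nonincreasing,

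$$
\begin{aligned}
\kappa\le a\psi_d(\varepsilon),\ a\le1\quad&\Longrightarrow\quad\kappa/\mathcal R(\kappa)\le Ca\varepsilon^2,\\
\kappa\ge a\psi_d(\varepsilon),\ a\ge1\quad&\Longrightarrow\quad\kappa/\mathcal R(\kappa)\ge ca\varepsilon^2 .
\end{aligned}\tag{4}
$$

## III. Theoretical Guarantees

We first give the lower bound and then show that it is attained. *Bernoulli sampling at rate $p$* means that each point of $\Lambda$ belongs to $\Omega$ independently with probability $p$.

**Theorem 1.** *There is a constant $c_1>0$, depending only on $d$, with the following property. Assume (2), $N\ge2L$, $0<\varepsilon\le1$ and*

$$
0<m\le c_1\,c_s\,r\,\psi_d(\varepsilon).
$$

*Consider either of two models:*

- *(a) $\Omega$ is any fixed set of at most $m$ points, and the $w_l$ are independent and uniform on the unit circle.*
- *(b) The $w_l$ are any fixed numbers of modulus one, $m\ge r$, and $\Omega$ is Bernoulli at rate $m/n$.*

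*Then $\tau(x,\Omega)<\varepsilon/2$ with probability at least $9/10$. On this event both conclusions of Lemma 2 hold.*

**Theorem 2.** *There are constants $C_1,C_2$, depending only on $d$, with the following property. Assume (2), let the amplitudes be arbitrary and nonzero, and let $0<\varepsilon\le1\le\mu$. Let $G$ be a fixed matrix, put $F_0=\mathcal P_{\mathcal T}(E-G)$, and suppose that*

$$
\|F_0\|_F\le\varepsilon\sqrt r,\qquad\|\mathcal P_{\mathcal T^\perp}G\|\le\tfrac12,\qquad\max_i\|G_{i,:}\|_2^2\le\frac{\mu r}{n_1}.
$$

*Let $N\ge(\mu L/\varepsilon)^{C_2}$, and let $\Omega$ be Bernoulli at a rate $p\le1$ with*

$$
pn\ge C_1\,c_s\,r\,\psi_d(\varepsilon).
$$

*Then $x$ is the unique minimizer of (1) with probability at least $1-n^{-1/4}$.*

**Remark 1 (The bounds match).** The prior $G=(1-\varepsilon)E$ satisfies the hypotheses of Theorem 2 with $\mu=2$, and Lemma 2(1) applies to it. Take any separated signal with amplitudes of equal modulus, and let $N\ge(2L/\varepsilon)^{C_2}$. For this prior, the Bernoulli sampling threshold has order $c_sr\psi_d(\varepsilon)$. The case $\varepsilon=1$ is $G=0$, so the threshold without a prior has order $c_sr$. Up to constants, $\psi_d(\varepsilon)$ is therefore the exact saving due to the prior.

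**Remark 2 (Comparison with [1, Theorems 1 and 2]).** The sample size required in [1] never falls below order $c_sr\log^3n$. In the regime of Theorem 2, we lower it by a factor of order at least $\log^3n/\psi_d(\varepsilon)$. The incoherence of $G$ affects only how large $N$ must be.

One normalization differs. In [1], the objective contains $2\lambda\mathcal F(\mathcal H(\phi))$, while $F_0$ is defined with half of that matrix. We always measure the matrix that appears in the objective.

**Remark 3 (The choice of $\mathcal F$, $\lambda$ and $\Omega$).** Take $\phi=x$ and a unimodular $\gamma$ with $|1-\gamma|=\varepsilon$. This reference has the exact frequencies of both $x$ and $\gamma x$, and its relative error is at most $\varepsilon$ for each. On the event of Theorem 1, any $G$ computed from $\phi$ and $\Omega$ fails on one of the two signals. Model (a) shows that a designed sampling set does not help.

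The bound concerns program (1) with $G$ chosen before the sample values are seen. It is not a bound for all estimators.

**Remark 4 (The role of the dimension).** For $r=1$ and $f_1=0$, the quantity $\|\mathcal H(h)Q\|_F^2$ is a Dirichlet energy, and each sample grounds $h$ at one point. One can read $\mathcal R(\kappa)$ as the resistance between the scale of the pencil and the spacing of the samples. It is unbounded as $\kappa\to0$ exactly in the dimensions where simple random walk is recurrent.

## IV. Extension to Clustered Frequencies

The results of [1] assume only the standard incoherence condition: the rows of $U$ and $V$ have squared norms at most $\mu r/n_1$ and $\mu r/K$. Under this assumption alone, a prior can be much less useful.

**Theorem 3.** *Let $d=1$ and $1\le r<L$. There is a constant $c(r,L)>0$ such that, for each $\varepsilon\in(0,1]$, some $r$ distinct frequencies have the following property. For $w_1=\dots=w_r=1$ and all sufficiently large $N$, the matrix $\mathcal H(x)$ is incoherent with $\mu=\max\{2,L/r\}$, and*

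$$
\tau(x,\Omega)<\varepsilon/2\qquad\text{whenever}\qquad|\Omega|\le c(r,L)\,\varepsilon^{1/r}n .
$$

For $r\ge2$ and small $\varepsilon$, the rate $\varepsilon^{1/r}$ is much larger than $\psi_1(\varepsilon)$. Thus the separation in Theorem 2 cannot be replaced by incoherence. We do not prove a matching upper bound for clusters.

## V. Conclusion

We have found the order of the sample complexity of (1) for separated frequencies, incoherent priors and sufficiently thin pencils. A prior of error $\varepsilon$ multiplies the sample size by $\varepsilon$, $\varepsilon^2\log(e/\varepsilon)$ or $\varepsilon^2$, according to the dimension. The lower bound holds for all $N\ge2L$. Our upper bound does not cover $2L\le N<(\mu L/\varepsilon)^{C_2}$. Some additional term is needed in that range, since $c_sr\psi_d(\varepsilon)$ can be less than one.

## Appendix A: Proof of Theorem 1

We construct a signal $z$ that agrees with $x$ on $\Omega$, has small energy, and is nearly annihilated by $Q$. The last property is checked with the following lemma, proved in Appendix D.

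**Lemma 3.** *Let $Q_0=\mathrm{Id}-\mathbf 1\mathbf 1^T/K$ and $\Gamma(\xi)=(L|\xi|)^2+(L|\xi|)^{2d}$. For every $g\in\ell^2(\mathbb Z^d)$,*

$$
\|\mathcal H_\infty(g)Q_0\|_*^2\le CK\int\Gamma\,|\hat g|^2 .
$$

**Step 1: The interpolant.** Let $\kappa_0\le(d+1)^{-d}$ be a small constant, to be fixed in Step 3. We take $c_1\le\kappa_0$, so that $\kappa\le\kappa_0$. Let $J\ge0$ be the largest integer with $2^{Jd}\kappa\le\kappa_0$. For $0\le t\le J$, put

$$
R_t=2^tL,\qquad D_t=[(d+1)R_t]^d,\qquad\theta_t=\frac{2^{t(2-d)}}S,\qquad S=\sum_{t=0}^J2^{t(2-d)} .
$$

Let $\chi_t$ be the $(d+1)$-fold convolution of the uniform probability on $[R_t]^d$. It is supported in $D_t$ and satisfies

$$
0\le\chi_t\le R_t^{-d},\qquad|\hat\chi_t(\xi)|\le\min\{1,(R_t|\xi|)^{-d-1}\}. \tag{5}
$$

For $u\in\mathbb Z^d$, let $P_{t,u}$ be the orthogonal projection of $\mathbb C^r$ onto $\operatorname{span}\{\bar v_k:k\in\Omega\cap(u+D_t)\}$. Define

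$$
y_t(u)=P_{t,u}w,\qquad a=\sum_{t=0}^J\theta_t\,\chi_t*y_t,\qquad z_k=v_k^Ta(k).
$$

These sequences are finitely supported. If $k\in\Omega$ and $\chi_t(k-u)\ne0$, then $v_k^Ty_t(u)=v_k^Tw=x_k$. The weights $\theta_t\chi_t(k-u)$ sum to one over $t$ and $u$. Hence $h=x-z|_\Lambda$ vanishes on $\Omega$.

**Step 2: The size of the projections.** Write $\|y_t\|^2=\sum_u\|y_t(u)\|_2^2$. We claim that in both models

$$
\mathbb E\|y_t\|^2\le CmK2^{td}. \tag{6}
$$

In model (a), $\mathbb Eww^H=\mathrm{Id}$. The left side therefore equals $\sum_u\operatorname{rank}P_{t,u}\le m|D_t|$.

In model (b), $m\ge r$ gives $|D_t|\le(d+1)^d\kappa_0rn/m\le n$. So $P_{t,u}=0$ outside the box $\Lambda-D_t$, whose side lies between $N$ and $2N$. Extend $\Omega$ to a Bernoulli subset of $\mathbb Z^d$, and let $P'_{t,u}\succeq P_{t,u}$ be the corresponding projections. With $\Delta_u=\operatorname{diag}(v_u)$, the matrix $P'_{t,u}$ has the law of $\Delta_u^HP'_{t,0}\Delta_u$. Lemma 1 and $|w_l|=1$ give

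$$
\sum_{u\in\Lambda-D_t}\Delta_uww^H\Delta_u^H\preceq2(2N)^d\,\mathrm{Id}.
$$

Consequently $\mathbb E\|y_t\|^2\le2^{d+1}n\,\mathbb E\operatorname{tr}P'_{t,0}\le2^{d+1}m|D_t|$. This proves (6).

**Step 3: The correlation with $E$.** Jensen's inequality, (5) and Lemma 1 give

$$
\|z\|_2^2\le\sum_t\theta_tR_t^{-d}\sum_u\sum_{k\in u+D_t}|v_k^Ty_t(u)|^2\le C\sum_t\theta_t\|y_t\|^2 .
$$

By (6), $\mathbb E\|z\|_2^2\le CmK2^{Jd}\le C\kappa_0rn$, with $C$ independent of $\kappa_0$. Lemma 1 also yields

$$
\langle E,\mathcal H(x)\rangle=\|\mathcal H(x)\|_*\ge r\,\sigma_{\min}(A)\sigma_{\min}(B)\ge\tfrac12r\sqrt{n_1K}.
$$

Moreover, $|\langle E,\mathcal H(z)\rangle|\le\sqrt{rK}\|z\|_2$ and $n_1\ge2^{-d}n$. Fix $\kappa_0$ small enough. By Markov's inequality, with probability at least $19/20$,

$$
|\langle E,\mathcal H(h)\rangle|\ge\tfrac14r\sqrt{n_1K}. \tag{7}
$$

With $\kappa_0$ fixed, the definition of $J$ gives $S\ge c\,\mathcal R(\kappa)$ in each dimension.

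**Step 4: The nuclear norm.** Let $A_l,B_l$ be the columns of $A,B$, and let $a_l$ be the $l$-th coordinate of $a$. Since $\mathcal H(x)Q=0$,

$$
\mathcal H(h)Q=-\sum_l\operatorname{diag}(A_l)\,\mathcal H(a_l)\operatorname{diag}(B_l)\,Q .
$$

The identity $B_l^TQ=0$ implies $\operatorname{diag}(B_l)Q=Q_0\operatorname{diag}(B_l)Q$. The diagonal factors are unitary, so Lemma 3 and Cauchy–Schwarz give

$$
\|\mathcal H(h)Q\|_*^2\le CrK\sum_l\int\Gamma|\hat a_l|^2 .
$$

A second application of Cauchy–Schwarz gives

$$
\Gamma|\hat a_l|^2\le\Big(\sum_t4^t\,\Gamma|\hat\chi_t|^2\Big)\Big(\sum_t\theta_t^24^{-t}|\hat y_{t,l}|^2\Big).
$$

Put $\eta_t=R_t|\xi|$. Then $4^t\Gamma\le\eta_t^2+\eta_t^{2d}$. By (5), the $t$-th term of the first sum is at most $2\min\{\eta_t^2,\eta_t^{-2}\}$. The $\eta_t$ form a dyadic sequence, so that sum is bounded by an absolute constant. Parseval's identity and (6) now yield

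$$
\mathbb E\|\mathcal H(h)Q\|_*^2\le CrmK^2\sum_t\theta_t^22^{t(d-2)}=\frac{CrmK^2}S\le Cr^2nK\frac{\kappa}{\mathcal R(\kappa)} .
$$

Apply Markov's inequality and combine the result with (7) and (4). With probability at least $9/10$,

$$
\tau(x,\Omega)^2\le C\kappa/\mathcal R(\kappa)\le Cc_1\varepsilon^2 .
$$

This is less than $\varepsilon^2/4$ when $c_1$ is small. ∎

## Appendix B: Proof of Theorem 2

Adding samples preserves unique recovery. We may therefore assume that

$$
\kappa=pK/r=C_1\psi_d(\varepsilon),\qquad C_1\ge1.
$$

Write $O_*(Y)$ for a quantity bounded by $(\mu L/\varepsilon)^CY$. In particular, $r$, $K$, $\mu$ and $1/p$ are $O_*(1)$. We choose $C_2$ last. Each term $O_*(N^{-a})$ below, with $a>0$ fixed, is then as small as required.

Let $s=\mathcal H^*(F_0)$, that is, $s_k=\sum_{i+j=k}(F_0)_{ij}$. We have $F_0=E-GVV^H-UU^HGQ$ and $\|G\|\le\sqrt{\mu r}$. Each row of $F_0$ thus has norm $O_*(n^{-1/2})$, and

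$$
\|s\|_2^2\le Kr\varepsilon^2,\qquad\|s\|_\infty=O_*(n^{-1/2}). \tag{8}
$$

Partition $\mathbb T^d$ into the $K$ cells

$$
\mathcal C_\nu=\frac\nu L+\Big[-\frac1{2L},\frac1{2L}\Big)^d,\qquad\nu\in\mathbb Z^d\cap(-L/2,L/2]^d,
$$

and put $\omega(f)=\min\{1,\ L^2\min_l|f-f_l|^2\}$. We need two lemmas, both proved in Appendix D.

**Lemma 4.** *Let $g\in\ell^2(\mathbb Z^d)$, with $\hat g=0$ near each $f_l$. For every finitely supported $h$,*

$$
|\langle g,h\rangle|\le C\Big(\frac1K\max_\nu\int_{\mathcal C_\nu}\frac{|\hat g|^2}\omega\Big)^{1/2}\|\mathcal H_\infty(h)Q\|_* .
$$

**Lemma 5.** *With probability at least $1-1/n$, every $h\in\mathbb C^\Lambda$ that vanishes on $\Omega$ satisfies*

$$
\|h\|_2\le O_*(N^{1/8})\,\|\mathcal H(h)Q\|_F .
$$

**Step 1: The golfing scheme.** For $t\ge1$, let $p_t=2^{-t}p$. Since $\sum_tp_t=p$, we can couple $\Omega$ with independent Bernoulli sets $\Omega_t\subset\Omega$ of rates $p_t$. Define $\rho_t$ by

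$$
r(2\rho_t)^d=p_t/64 .
$$

Let $Z_t$ be the set of frequencies within $\rho_t$ of some $f_l$. Its measure is at most $p_t/64$. Let $\Pi_t$ be the Fourier projection onto $Z_t$. Starting from $s_0=s$, set

$$
g_t=(1-p_t^{-1}\mathbf 1_{\Omega_t})\,s_{t-1},\qquad s_t=\mathbf 1_\Lambda\,\Pi_tg_t .
$$

For every $h$ supported in $\Lambda\setminus\Omega$,

$$
\langle s_{t-1},h\rangle=\langle g_t,h\rangle=\langle g_t-\Pi_tg_t,h\rangle+\langle s_t,h\rangle. \tag{9}
$$

**Step 2: Moments.** Let $\mathbb E_t$ denote expectation given $\Omega_1,\dots,\Omega_{t-1}$. Under this conditioning, the entries of $g_t$ are independent and centered, with

$$
\mathbb E_t|g_t(k)|^2\le p_t^{-1}|s_{t-1}(k)|^2,\qquad\mathbb E_t|g_t(k)|^4\le p_t^{-3}|s_{t-1}(k)|^4 .
$$

The convolution kernel $\pi_t$ of $\Pi_t$ satisfies $\|\pi_t\|_2^2\le p_t/64$ and $\|\pi_t\|_\infty\le p_t/64$. Independent centered variables obey

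$$
\mathbb E\Big|\sum_k\xi_k\Big|^4\le3\Big(\sum_k\mathbb E|\xi_k|^2\Big)^2+\sum_k\mathbb E|\xi_k|^4.
$$

Together with Young's inequality, this gives

$$
\mathbb E_t\|s_t\|_4^4\le(3\cdot64^{-2}+64^{-3})\|s_{t-1}\|_4^4\le2^{-10}\|s_{t-1}\|_4^4 .
$$

By (8), $\mathbb E\|s_t\|_4^4=O_*(2^{-10t}/n)$.

For a bounded deterministic weight $\mathfrak m\ge0$, let $X=\int\mathfrak m|\hat g_t|^2$. Then

$$
\mathbb E_tX\le p_t^{-1}\|s_{t-1}\|_2^2\int\mathfrak m. \tag{10}
$$

Moreover, $X=g_t^HMg_t$ for a Hermitian matrix $M$ with $\|M\|\le\|\mathfrak m\|_\infty$. Its conditional variance is at most

$$
\sum_k|M_{kk}|^2\,\mathbb E_t|g_t(k)|^4+2\sum_{k\ne k'}|M_{kk'}|^2\,\mathbb E_t|g_t(k)|^2\,\mathbb E_t|g_t(k')|^2 .
$$

Every row of $M$ has norm at most $\|M\|$. Using $2ab\le a^2+b^2$, we bound this variance by $2\|\mathfrak m\|_\infty^2p_t^{-3}\|s_{t-1}\|_4^4$. Thus

$$
\mathbb E(X-\mathbb E_tX)^2=O_*\big(\|\mathfrak m\|_\infty^2\,2^{-7t}/n\big). \tag{11}
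$$

**Step 3: Summing the scheme.** First take $\mathfrak m=\mathbf 1_{Z_t}$. By (10), (11) and Chebyshev's inequality,

$$
\|s_t\|_2^2\le\|s_{t-1}\|_2^2/64+8^{-t}n^{-1/4}
$$

except with probability $O_*(2^{-t}n^{-1/2})$. We may assume $n^{-1/4}\le\varepsilon^2$. If the last display holds for every $t$, induction gives

$$
\|s_t\|_2^2\le3\cdot8^{-t}Kr\varepsilon^2. \tag{12}
$$

Next take $\mathfrak m=\mathbf 1_{\mathcal C_\nu\setminus Z_t}/\omega$, for which $\|\mathfrak m\|_\infty=O_*(4^t)$. By (2), each cell is within $1/L$ of at most one $f_l$. Also $(2L\rho_t)^d=2^{-t}\kappa/64$. Hence

$$
\int\mathfrak m\le\frac1K\Big(1+\int_{L\rho_t<\|\eta\|_\infty<1}\frac{d\eta}{\|\eta\|_\infty^2}\Big)\le\frac{C2^t\,\mathcal R(\kappa)}K .
$$

This integral is where the three dimensional regimes arise. By (11), the deviations $X-\mathbb E_tX$ in all $K$ cells are at most $2^{-t}n^{-1/4}$, except with probability $O_*(2^{-t}n^{-1/2})$.

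Sum the failure probabilities over $t$, and use (10) and (12). With probability $1-O_*(n^{-1/2})$, for all $t\ge1$,

$$
\frac1K\max_\nu\int_{\mathcal C_\nu\setminus Z_t}\frac{|\hat g_t|^2}\omega\le C2^{-t}\Big(\frac{\varepsilon^2\mathcal R(\kappa)}\kappa+n^{-1/4}\Big).
$$

By (4), $\varepsilon^2\mathcal R(\kappa)/\kappa\le C/C_1$. Now iterate (9) and apply Lemma 4 to each term. The remainder tends to zero by (12). For $C_1$ and $C_2$ large enough, we obtain

$$
|\langle s,h\rangle|\le\tfrac18\|\mathcal H_\infty(h)Q\|_*\qquad\text{for all }h\text{ supported in }\Lambda\setminus\Omega. \tag{13}
$$

**Step 4: The boundary.** The bound (13) and the conclusion of Lemma 5 hold together with probability at least $1-n^{-1/4}$. Work on this event, and let $h\in\mathbb C^\Lambda$ vanish on $\Omega$. Put $\Lambda^\circ=\{L-1,\dots,N-L\}^d$ and

$$
\zeta(k)=\min\{1,\ N^{-1/2}\operatorname{dist}_\infty(k,\mathbb Z^d\setminus\Lambda^\circ)\}.
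$$

All nonzero rows of $\mathcal H_\infty(\zeta h)$ are indexed by $I$. Since $|\zeta(i+j)-\zeta(i)|\le LN^{-1/2}$, comparison with $\operatorname{diag}(\zeta|_I)\mathcal H(h)$ gives

$$
\|\mathcal H_\infty(\zeta h)Q\|_*\le\|\mathcal H(h)Q\|_*+KLN^{-1/2}\|h\|_2 .
$$

Only $O_*(nN^{-1/2})$ points of $\Lambda$ have $\zeta\neq1$. By (8), $|\langle s,(1-\zeta)h\rangle|\le O_*(N^{-1/4})\|h\|_2$. Applying (13) to $\zeta h$, and then Lemma 5, we get

$$
|\langle s,h\rangle|\le\big(\tfrac18+O_*(N^{-1/8})\big)\|\mathcal H(h)Q\|_*\le\tfrac14\|\mathcal H(h)Q\|_*. \tag{14}
$$

**Step 5: The left projection.** We have

$$
(A^H\mathcal H(h))_{lj}=e(f_l\cdot j)\sum_{k\in I+j}e(-f_l\cdot k)h_k .
$$

Replacing $I+j$ by $\Lambda$ changes each entry by at most $(dLn/N)^{1/2}\|h\|_2$. The resulting matrix is a diagonal matrix times $B^T$, so $Q$ annihilates it. Since $A^HA\succeq(n_1/2)\mathrm{Id}$,

$$
\|UU^H\mathcal H(h)Q\|_*\le O_*(N^{-1/2})\|h\|_2\le O_*(N^{-3/8})\|\mathcal H(h)Q\|_* .
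$$

Hence $\|\mathcal P_{\mathcal T^\perp}\mathcal H(h)\|_*\ge\frac34\|\mathcal H(h)Q\|_*$.

Finally, $E-G=F_0-\mathcal P_{\mathcal T^\perp}G$. By (14), the derivative (3) is at least

$$
\tfrac12\|\mathcal P_{\mathcal T^\perp}\mathcal H(h)\|_*-|\langle s,h\rangle|\ge\tfrac18\|\mathcal H(h)Q\|_* .
$$

By Lemma 5 this is positive for $h\ne0$. So $x$ is the unique minimizer. ∎

## Appendix C: Proof of Theorem 3

In this appendix, constants depend on $r$ and $L$. Let $R=\lceil C'\varepsilon^{-1/r}\rceil$ with $C'$ large. Take $f_l=(l-1)\eta$, where $\eta>0$ is chosen below.

Let $\chi$ be the $r$-fold convolution of the uniform probability on $[R]$. Let $Y$ be the set of integers at distance more than $rR$ from $\Omega$, and put $h=\chi*\mathbf 1_Y$. Then $0\le h\le1$ and $h=0$ on $\Omega$. Moreover, $h=1$ outside a set of at most $4rR|\Omega|$ points.

The $r$-th differences of $h$ are bounded by $(2/R)^r$. By Newton's interpolation formula, each patch of $h$ lies within $CR^{-r}$ of the space of polynomials of degree less than $r$. The range of $B$ is spanned by the vectors

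$$
\Big(\frac{e(\eta j)-1}{2\pi\mathrm i\eta}\Big)^q,\qquad0\le q<r,
$$

so it converges to this polynomial space as $\eta\to0$. Fix $\eta$ so small that the two orthogonal projections differ by at most $R^{-r}$ in norm. This choice does not depend on $N$ or $\Omega$. Each row of $\mathcal H(h)Q$ then has norm at most $CR^{-r}$, and

$$
\|\mathcal H(h)Q\|_*\le CR^{-r}\sqrt n. \tag{15}
$$

As $N\to\infty$, we have $A^HA/n_1\to\mathrm{Id}$. This gives the incoherence of $U$. The rows of $V$ have norm at most one, which gives the incoherence of $V$.

Write $E=\mathcal H(x)(\mathcal H(x)^H\mathcal H(x))^{-1/2}$, with the inverse taken on the range of $\bar B$. The first columns of $A$ and $B$ are all-ones vectors, and $\|\bar BB^T\|\le rL$. Therefore

$$
n^{-1/2}\langle E,\mathcal H(\mathbf 1)\rangle\longrightarrow\mathbf 1^T(\bar BB^T)^{-1/2}\mathbf 1\ge\sqrt{L/r}>1 .
$$

If $|\Omega|\le n/(16r^2LR)$, then

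$$
|\langle E,\mathcal H(\mathbf 1-h)\rangle|\le\sqrt{rL\cdot4rR|\Omega|}\le\sqrt n/2 .
$$

So $|\langle E,\mathcal H(h)\rangle|\ge\sqrt n/2$ for large $N$. With (15), this gives $\tau(x,\Omega)\le2CR^{-r}<\varepsilon/2$. ∎

## Appendix D: Proofs of the Lemmas

### Proof of Lemma 1

We use Selberg's functions [14]. For an interval of length $\ell$ and any $\delta>0$, there are a minorant $M^-$ and a majorant $M^+$ of its indicator with $\int M^\pm=\ell\pm1/\delta$. They decay quadratically, and their Fourier transforms vanish outside $(-\delta,\delta)$.

Take $\delta=8d/L$. Extend the $q$-th side of $D$ by $1/2$ at each end, obtaining an interval of length $\ell_q\ge4d/\delta$. Define

$$
\Phi^+=\prod_qM_q^+,\qquad\Phi^-=\Phi^+-\sum_q(M_q^+-M_q^-)\prod_{q'\ne q}M_{q'}^+ .
$$

Telescoping the product shows that $\Phi^-\le\mathbf 1_D\le\Phi^+$ on $\mathbb Z^d$. Also,

$$
|D|\le\int\Phi^+\le2|D|,\qquad\int\Phi^-=\Big(1-\sum_q\frac2{\delta\ell_q+1}\Big)\int\Phi^+\ge\frac{|D|}2 .
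$$

By Poisson summation and separation, the cross terms vanish:

$$
\sum_k\Phi^\pm(k)\Big|\sum_la_le(\xi_l\cdot k)\Big|^2=\|a\|_2^2\int\Phi^\pm.\qquad∎
$$

### Proof of Lemma 3

Use the cells $\mathcal C_\nu$ of Appendix B. For $\xi=(\nu+\eta)/L$ and $j\in W$, Taylor expansion over multi-indices $\alpha$ of order $|\alpha|$ gives

$$
e(\xi\cdot j)=e(\nu\cdot j/L)\sum_\alpha\frac{(2\pi\mathrm i)^{|\alpha|}}{\alpha!}\,\eta^\alpha(j/L)^\alpha. \tag{16}
$$

This writes $\mathcal H_\infty(g)$ as a sum of rank-one matrices indexed by $(\nu,\alpha)$, with coefficients $(2\pi\mathrm i)^{|\alpha|}/\alpha!$. The left factor has Fourier transform $\eta^\alpha\hat g\mathbf 1_{\mathcal C_\nu}$. The right factor has norm at most $\sqrt K$.

The term $(\nu,\alpha)=(0,0)$ is annihilated by $Q_0$. For $\alpha\ne0$, we have $|\eta^\alpha|\le\|\eta\|_\infty\le1$. Therefore

$$
\|\mathcal H_\infty(g)Q_0\|_*\le C\sqrt K\Big(\big\|L|\xi|\,\hat g\big\|_{L^2(\mathcal C_0)}+\sum_{\nu\ne0}\|\hat g\|_{L^2(\mathcal C_\nu)}\Big).
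$$

On $\mathcal C_\nu$ with $\nu\neq0$, we have $L|\xi|\ge\|\nu\|_\infty/2$. Since $\sum_{\nu\ne0}\|\nu\|_\infty^{-2d}\le C$, Cauchy–Schwarz finishes the proof. ∎

### Proof of Lemma 4

Let $b(f)=(e(f\cdot j))_{j\in W}$ and

$$
\sigma(f)=\|b(f)^TQ\|_2^2=\min_a\|b(f)-Ba\|_2^2 .
$$

We first show that

$$
\sigma(f)\ge K\omega(f)/16. \tag{17}
$$

Relabel so that $f_1$ is nearest to $f$, and so that $\rho=|f-f_1|>0$ is attained in the first coordinate. Put $q=\min\{\lfloor L/2\rfloor,\lfloor1/(2\rho)\rfloor\}$. Then $|e(q\rho)-1|\ge4q\rho\ge\min\{1,L\rho\}$.

For $y=b(f)-Ba$, consider

$$
y'(j)=y\big(j+(q,0,\dots,0)\big)-e(qf_{1,1})\,y(j)
$$

on the box where it is defined. This box has sides at least $L/2$ and at least $K/2$ points. The sequence $y'$ contains only the frequencies $f,f_2,\dots,f_r$, which are $8d/L$-separated. The coefficient of $f$ has modulus $|e(q\rho)-1|$. Lemma 1 gives $K\omega(f)/4\le\|y'\|_2^2\le4\|y\|_2^2$, which is (17).

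Now define $u$ by $\hat u=\hat g/\sigma$, and put $Y=\mathcal H_\infty(u)Q$. By Parseval's identity,

$$
\langle Y,\mathcal H_\infty(h)Q\rangle=\int\sigma\,\hat u\,\overline{\hat h}=\langle g,h\rangle .
$$

It remains to bound $\|Y\|$. Let $v=Qv$ be a unit vector, and let $P(f)=b(f)^Tv$. This trigonometric polynomial vanishes at every $f_l$. Put

$$
M_\nu=\sup_{|f-\nu/L|\le2/L}\big(|P(f)|^2+L^{-2}\|\nabla P(f)\|_1^2\big).
$$

Then $|P|^2\le M_\nu\,\omega$ on $\mathcal C_\nu$. This is immediate where $\omega=1$. Elsewhere it follows by integrating $\nabla P$ from the nearest $f_l$.

Let $P_\alpha(\nu)=\sum_jv_j(j/L)^\alpha e(\nu\cdot j/L)$. The discrete Parseval identity gives $\sum_\nu|P_\alpha(\nu)|^2\le K$. From (16),

$$
\sqrt{M_\nu}\le\sum_\alpha(1+|\alpha|)\frac{(4\pi)^{|\alpha|}}{\alpha!}|P_\alpha(\nu)| .
$$

Minkowski's inequality then gives $\sum_\nu M_\nu\le CK$. Using (17),

$$
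\|Yv\|_2^2=\int\frac{|\hat g|^2|P|^2}{\sigma^2}\le\frac{256}{K^2}\sum_\nu M_\nu\int_{\mathcal C_\nu}\frac{|\hat g|^2}\omega\le\frac CK\max_\nu\int_{\mathcal C_\nu}\frac{|\hat g|^2}\omega .
$$

The lemma follows from the duality of the operator and nuclear norms. ∎

### Proof of Lemma 5

Let $\ell=\lceil N^{1/8}\rceil\ge L$. Partition $I$ into boxes $D$ with sides between $\ell$ and $2\ell$.

We use the matrix Chernoff bound [19]. Consider a sum of independent positive semidefinite $r\times r$ matrices, each of norm at most $b$, whose mean has least eigenvalue $\lambda_0$. The least eigenvalue of the sum is below $\lambda_0/2$ with probability at most $r\exp(-\lambda_0/(8b))$.

Apply this bound to the matrices $\mathbf 1_{k\in\Omega}\,\bar v_kv_k^T$, $k\in D$. Here $b=r$, and $\lambda_0\ge p|D|/2$ by Lemma 1. Except with probability $nr\exp(-p\ell/(16r))\le1/n$, every box satisfies

$$
\sum_{k\in\Omega\cap D}|v_k^Ta|^2\ge\tfrac14p|D|\,\|a\|_2^2\qquad(a\in\mathbb C^r). \tag{18}
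$$

Let $h$ vanish on $\Omega$. Decompose each patch as

$$
h_{i+j}=v_{i+j}^Ta(i)+\varrho_i(j),\qquad j\in W,
$$

where $\varrho_i$ is orthogonal to the range of $B$. Then $\sum_i\|\varrho_i\|_2^2=\|\mathcal H(h)Q\|_F^2$. For neighbouring $i,i'$, Lemma 1 on the overlap of the two patches gives

$$
\|a(i)-a(i')\|_2\le\|\varrho_i\|_2+\|\varrho_{i'}\|_2 .
$$

Let $a_D$ be the mean of $a$ on $D$. The discrete Poincaré inequality on a box yields

$$
\sum_{i\in D}\|a(i)-a_D\|_2^2\le C\ell^2\sum_{i\in D}\|\varrho_i\|_2^2 .
$$

For $i\in\Omega\cap D$, the equation $h_i=0$ reads $v_i^Ta_D=v_i^T(a_D-a(i))-\varrho_i(0)$. Inserting this into (18) gives

$$
p|D|\,\|a_D\|_2^2\le Cr\ell^2\sum_{i\in D}\|\varrho_i\|_2^2 .
$$

Summing over the boxes, we obtain $\sum_i\|a(i)\|_2^2\le Crp^{-1}\ell^2\|\mathcal H(h)Q\|_F^2$. The lemma follows because

$$
\|h\|_2^2\le\|\mathcal H(h)\|_F^2\le\sum_i\big(2K\|a(i)\|_2^2+\|\varrho_i\|_2^2\big).\qquad∎
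$$

## References

[1] X. Zhang, Y. Liu and W. Cui, "Spectrally sparse signal recovery via Hankel matrix completion with prior information," arXiv:2008.01905, 2020.

[2] Y. Chen and Y. Chi, "Robust spectral compressed sensing via structured matrix completion," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[3] J. C. Ye, J. M. Kim, K. H. Jin and K. Lee, "Compressive sampling using annihilating filter-based low-rank interpolation," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[4] X. Zhang, W. Cui and Y. Liu, "Recovery of structured signals with prior information via maximizing correlation," arXiv:1710.10062, 2017.

[5] X. Zhang, W. Cui and Y. Liu, "Matrix completion with prior subspace information via maximizing correlation," arXiv:2001.01152, 2020.

[6] E. Hariri, "Optimal matrix completion," arXiv:2611.40571, 2026.

[7] H. Yan et al., "Achieving order-optimal matrix completion via nuclear norm minimization," arXiv:2612.05894, 2026.

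[8] E. W. Montroll, "Random walks on lattices. III," *J. Math. Phys.*, vol. 10, 1969.

[9] J. Rauch and M. Taylor, "Potential and scattering theory on wildly perturbed domains," *J. Funct. Anal.*, vol. 18, 1975.

[10] D. Cioranescu and F. Murat, "A strange term coming from nowhere," in *Topics in the Mathematical Modelling of Composite Materials*. Birkhäuser, 1997.

[11] J. Calder, D. Slepčev and M. Thorpe, "Rates of convergence for Laplacian semi-supervised learning with low labeling rates," *Res. Math. Sci.*, vol. 10, 2023.

[12] D. Gross, "Recovering low-rank matrices from few coefficients in any basis," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[13] E. J. Candès and Y. Plan, "A probabilistic and RIPless theory of compressed sensing," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[14] J. D. Vaaler, "Some extremal functions in Fourier analysis," *Bull. Amer. Math. Soc.*, vol. 12, 1985.

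[15] A. Moitra, "Super-resolution, extremal functions and the condition number of Vandermonde matrices," in *Proc. STOC*, 2015.

[16] M. Sh. Birman and M. Z. Solomyak, "Estimates of singular numbers of integral operators," *Russian Math. Surveys*, vol. 32, 1977.

[17] W. Liao and A. Fannjiang, "MUSIC for single-snapshot spectral estimation: Stability and super-resolution," *Appl. Comput. Harmon. Anal.*, vol. 40, 2016.

[18] G. A. Watson, "Characterization of the subdifferential of some matrix norms," *Linear Algebra Appl.*, vol. 170, 1992.

[19] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.
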